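# Complex Daubechies wavelet phases determine almost every real signal up to location and scale

Claude

*Autonomous unpublished manuscript*

**Summary.** Several denoising rules shrink the modulus of each complex wavelet coefficient and keep its phase. On real data they give a complex estimate, whose imaginary part is thrown away. We ask whether some other rule could keep the phases and return a real curve. Consider the periodic transform of length $n=2^J\ge 8N$ with any complex Daubechies wavelet having $N$ vanishing moments. We prove that the $n-1$ phases determine almost every real vector up to location and scale, and that the same holds for $n\times n$ images. Hence, under Gaussian noise, every real phase-preserving estimate is just the data shifted and rescaled. The moduli, by contrast, almost never determine the centred data up to sign. For an arbitrary unitary transform, the generic ambiguity left by the phases is one real factor for each component of the dependence graph of the transformed noise. Our main result concerns stability. For one-dimensional data with Gaussian noise and $n\ge16N$, recovery from the wavelet phases has, with high probability, a condition number polynomial in $n$ and the signal to noise ratio.

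*Keywords:* Complex-valued wavelets; Condition number; Curve estimation; Phase-only reconstruction; Phase-preserving shrinkage.

## 1 Introduction

Complex-valued wavelets are an effective tool for estimating a real signal $g\in\mathbb R^n$ from data

$$y=g+e,\qquad e\sim N_n(0,\sigma^2I_n),\quad\sigma>0. \tag{1}$$

Barber and Nason (2004) demonstrated this by simulation. Their fastest method is *phase preserving*: it multiplies each empirical coefficient by a real number. The resulting estimate is generally complex, and they discard its imaginary part. They also express doubt that phase should be preserved when the signal is real.

This raises the question of whether an estimate can be both real and phase preserving. We show that, for complex Daubechies wavelets, only trivial estimates can. The reason is that the phases of almost every real vector already determine its moduli, up to a common factor. A real estimate with the phases of the data therefore reproduces the noise along with the signal.

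There is almost no redundancy here, since $n-1$ phases must determine $n-2$ parameters. Uniqueness alone would leave open the possibility that recovery is exponentially ill-conditioned. We prove that under (1), with high probability, the loss is only polynomial.

Section 2 sets out the transform, reviews earlier work and defines the noise graph. Section 3 states our results, and section 4 discusses their limitations. The main proofs are in the appendices.

## 2 Complex wavelets and phase

### 2.1 The transform

For a polynomial $P$, let $\bar P$ be the polynomial with conjugated coefficients. A Daubechies filter with $N$ vanishing moments is $H(z)=\{(1+z)/2\}^NQ(z)$, where $Q$ has degree $N-1$, $Q(1)=1$ and

$$|Q(e^{i\omega})|^2=\sum_{k=0}^{N-1}\binom{N-1+k}{k}\sin^{2k}(\omega/2).$$

It defines a *complex Daubechies wavelet* (cDw) if $H\ne\bar H$. Such filters exist for every $N\ge3$; see Daubechies (1992), Lawton (1993) and Lina and Mayrand (1995). We do not assume symmetry. On the unit circle,

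$$|H(z)|^2+|H(-z)|^2=1,\qquad |H(z)|=|H(\bar z)|\ge|(1+z)/2|^N. \tag{2}$$

The high-pass filter is $K(z)=-z^{2N-1}\bar H(-1/z)$.

Let $n=2^J$ and identify $x\in\mathbb C^n$ with $\sum_{t=0}^{n-1}x_tz^t$ modulo $z^n-1$. The discrete wavelets are

$$\psi_{j,k}(z)=2^{j/2}z^{2^jk}K(z^{2^{j-1}})\prod_{i=0}^{j-2}H(z^{2^i}),\qquad 1\le j\le J,\quad k \bmod n/2^j. \tag{3}$$

Note that level 1 is the *finest* level. The scaling vectors $\phi_{j,k}$ are obtained by replacing $K$ by $H$ in (3). Let $\Lambda$ be the set of the $n-1$ indices $I=(j,k)$. The $\psi_I$ and the constant vector $n^{-1/2}\mathbf 1$ form an orthonormal basis. The discrete wavelet transform (DWT) has wavelet coefficients $d_I(x)=\bar\psi_I^{\top}x$.

An estimate $\hat g$ is *phase preserving* if $d_I(\hat g)=a_Id_I(y)$ with $a_I$ real, for all $I\in\Lambda$. The $a_I$ may be zero or negative, and may depend on all the data in any way.

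### 2.2 Earlier work on phase

Phase-preserving shrinkage was used for images by Lina (1997) and for complex signals by Sardy (2000). Lina (1997) and Lina *et al.* (1999) emphasise how much information the cDw phases carry. Numerical reconstruction from those phases by alternating projections goes back to that work. We know of no proof of uniqueness or stability for these transforms.

Hayes *et al.* (1980) recover finite real sequences from their Fourier phase, using more frequencies than the square discrete Fourier transform supplies. Hua and Orchard (2008) study reconstruction from redundant complex wavelet transforms. Chen and Ng (2021) give rank conditions for phase-only uniqueness, and find how many measurements suffice when the measurement matrix is generic. Jacques and Feuillen (2020) and Chen *et al.* (2024) prove stability for complex Gaussian matrices. These results do not decide the matter for a prescribed, square and highly structured matrix such as the DWT. Connectivity also plays a role in the different problem of recovery from moduli; see Führ and Getter (2025).

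### 2.3 The noise graph

In this subsection let $W$ be any unitary matrix, with rows $\bar\psi_I^{\top}$, and put

$$G_{II'}=\psi_I^{\top}\psi_{I'},\qquad\text{so that}\qquad \bar G=WW^{\top}.$$

Barber and Nason (2004) show that $WW^{\top}$ governs the covariances of the real and imaginary parts of $\varepsilon=We$. For $I\ne I'$ we have $E(\varepsilon_I\bar\varepsilon_{I'})=0$ and $E(\varepsilon_I\varepsilon_{I'})=\sigma^2\bar G_{II'}$. Thus $\varepsilon_I$ and $\varepsilon_{I'}$ are dependent exactly when $G_{II'}\ne0$. Joining all such pairs gives the *noise graph* of $W$.

For a real array $a=(a_I)$ define

$$D_a=\sum_Ia_I\psi_I\bar\psi_I^{\top},\qquad A_a=\operatorname{Im}(D_a).$$

The matrix $D_a$ multiplies the $I$th coefficient by $a_I$. The matrix $A_a$ is real and antisymmetric, and for real $y$ the imaginary part of $D_ay$ is $A_ay$. Products and powers of arrays are taken entrywise, and $1_S$ denotes the indicator of $S$.

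## 3 What the phases of real data determine

### 3.1 Uniqueness

**Theorem 1** *Let $W$ be unitary. For Lebesgue-almost every $y\in\mathbb R^n$, no coefficient of $y$ vanishes and the following holds for all real arrays $a$: the vector $D_ay$ is real if and only if $a$ is constant on each component of the noise graph.*

The proof is in appendix A. The theorem can also be deduced from the formula of Lovász (1977) for subspaces cut by a generic hyperplane; see Raz and Wigderson (2019). We give a direct argument because it can be made quantitative.

A real transform has no edges, so every multiplier is free. The discrete Fourier transform has components $\{k,-k\}$, so about half are free. Complex wavelets lie at the other extreme, as we prove in appendix B.

**Theorem 2** *Take any cDw with $N$ vanishing moments, and $n=2^J\ge8N$. The noise graph of the DWT has exactly two components, the constant vector and $\Lambda$. Consequently, for almost every real $y$, the real vectors with the same wavelet phases as $y$ are precisely*

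$$\alpha y+\beta\mathbf 1,\qquad\alpha>0,\ \beta\in\mathbb R.$$

*The same conclusions hold for the usual separable DWT of $n\times n$ images.*

Under (1), therefore, the phases, the sample mean and the sample variance almost surely determine the data.

### 3.2 Stability

Let $\vartheta_I=\arg d_I(y)$. We measure how far a real vector $x$ is from having these phases, modulo $\pi$, by

$$\rho(x)=\Big[\sum_{I\in\Lambda}\big\{\operatorname{Im}\big(e^{-i\vartheta_I}d_I(x)\big)\big\}^2\Big]^{1/2}.$$

**Theorem 3** *For each cDw there is a constant $\kappa$, depending only on the wavelet, with the following property. Let $n=2^J\ge16N$, let $y$ follow (1) with any $g\in\mathbb R^n$, and let $L\ge n+\|g\|/\sigma$. With probability at least $1-1/L$,*

$$\min_{\alpha,\beta\in\mathbb R}\|x-\alpha y-\beta\mathbf 1\|\le L^{\kappa}\rho(x)\qquad\text{for all }x\in\mathbb R^n. \tag{4}$$

The proof is in appendix C. This is a smoothed condition number bound in the sense of Sankar *et al.* (2006). Their matrices have independent noise in every entry, whereas all the entries of ours are functions of the same $n$ observations.

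A power of $n$ cannot be avoided in (4). Take $g=0$, and let $x$ equal $y$ on the first half of the sample and zero on the second. Only wavelets whose supports meet both halves contribute to $\rho(x)$. There are at most $4NJ$ of these, so $E\rho(x)^2\le4NJ\sigma^2$. The left side of (4), divided by $\sqrt n$, tends to $\sigma/2$ in probability. Hence, for large $n$ and with probability at least one half, the best factor in (4) exceeds a constant multiple of $(n/\log n)^{1/2}$.

Let $V$ be the space of real vectors with zero sum, and let $y^\circ\in V$ be the centred data. Inequality (4) has two computational consequences.

First, suppose that each phase is known only to within $\delta$. Define $\tilde\rho$ from the inexact phases, and let $\tilde x$ minimise it over unit vectors in $V$. Since $|\tilde\rho(x)-\rho(x)|\le\delta\|x\|$ and $\rho(y^\circ)=0$, we have $\rho(\tilde x)\le2\delta$. So the sine of the angle between $\tilde x$ and $y^\circ$ is at most $2\delta L^\kappa$. In particular, $O(\log L)$ bits per phase identify the line through $y^\circ$ to accuracy $1/L$.

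Second, alternating projection needs only polynomially many steps. For $x\in V$, project each $d_I(x)$ onto the line $e^{i\vartheta_I}\mathbb R$, invert the DWT and take the real part. This defines a symmetric operator $\mathcal T$ on $V$, computable in $O(n)$ operations, with $x^{\top}\mathcal Tx=\|x\|^2-\rho(x)^2$. It fixes $y^\circ$, and by (4) its other eigenvalues lie in $[0,1-L^{-2\kappa}]$. The starting vector $\operatorname{Re}\sum_Ie^{i\vartheta_I}\psi_I$ has inner product $\sum_I|d_I(y)|>0$ with $y^\circ$. Its iterates therefore converge to a positive multiple of $y^\circ$, at geometric rate $1-L^{-2\kappa}$.

### 3.3 Consequences for shrinkage

**Corollary 1** *Use any cDw in model (1), with $n=2^J\ge8N$.*

*(a) Almost surely, every real phase-preserving estimate has the form $\alpha y+\beta\mathbf 1$.*

*(b) Let $n\to\infty$ with $\sigma$ fixed, and suppose that the sample variance of $g$ tends to $\tau^2\in(0,\infty)$. Then every real phase-preserving estimate satisfies*

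$$n^{-1}\|\hat g-g\|^2\ge\frac{\tau^2\sigma^2}{\tau^2+\sigma^2}-o_p(1),$$

*and so is inconsistent.*

*(c) Whenever (4) holds, every phase-preserving estimate satisfies*

$$\|\operatorname{Im}\hat g\|\ge L^{-\kappa}\min_{\alpha,\beta}\|\operatorname{Re}\hat g-\alpha y-\beta\mathbf 1\|.$$

*Proof:* Part (a) follows from theorems 1 and 2. For (b), let $g^\circ$ be the centred signal. The least value of $\|\alpha y+\beta\mathbf 1-g\|^2$ is $\|g^\circ\|^2-(g^{\circ\top}y^\circ)^2/\|y^\circ\|^2$. In probability, $g^{\circ\top}y^\circ/n\to\tau^2$ and $\|y^\circ\|^2/n\to\tau^2+\sigma^2$, which gives the bound. For (c), we have $d_I(\operatorname{Re}\hat g)=a_Id_I(y)-i\,d_I(\operatorname{Im}\hat g)$, so $\rho(\operatorname{Re}\hat g)\le\|\operatorname{Im}\hat g\|$. ∎

In particular, hard thresholding almost surely gives a non-real estimate whenever it keeps one wavelet coefficient and kills another. Part (b) supports Barber and Nason's doubt about phase preservation: a consistent real estimate has to alter the phases. In their method this happens when the imaginary part is discarded.

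### 3.4 The moduli

There are as many moduli as phases, but they do not identify the data.

**Proposition 1** *Take any cDw and $n=2^J\ge4$. For almost every $y\in V$ there is an $x\in V$ with $x\ne\pm y$ and $|d_I(x)|=|d_I(y)|$ for all $I\in\Lambda$.*

*Proof: See appendix D.*

## 4 Conclusions and discussion

For a cDw and $n\ge8N$, the dependence between the noise coefficients links all the wavelets into one graph. As a result, the phases determine almost every real signal up to location and scale. In one dimension, with Gaussian noise and $n\ge16N$, they do so with polynomial stability with high probability.

The results have three limitations. The exponent $\kappa$ from our proof is large, while our lower bound has exponent only $1/2$. Corollary 1(c) is therefore compatible with the small imaginary parts that Barber and Nason observed in practice. For images we have proved uniqueness but not stability. Finally, the theorems concern generic or noisy vectors, and say nothing about a particular noiseless signal.

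## A Proof of theorem 1

For real vectors $u,v$ and a real array $a$,

$$v^{\top}A_au=\sum_Ia_I\operatorname{Im}\{\overline{d_I(v)}\,d_I(u)\}. \tag{5}$$

The projection $D_{1_S}$ is real exactly when $\bar\psi_I\perp\psi_{I'}$ for all $I\in S$ and $I'\notin S$. So $A_{1_S}=0$ if and only if $S$ is a union of components. This proves sufficiency.

Almost every $y$ has the following three properties: no $d_I(y)$ vanishes; the linear map $a\mapsto A_ay$ has the largest rank attained over all $y$; and $A_{1_S}y\ne0$ whenever $A_{1_S}\ne0$. Fix such a $y$ and let $\mathcal K(y)=\{a:A_ay=0\}$. We claim that $\mathcal K(y)$ is closed under multiplication.

Let $a,b\in\mathcal K(y)$ and $v\in\mathbb R^n$. The rank is constant near $y$, so there is a smooth curve $a(t)\in\mathcal K(y+tv)$ with $a(0)=a$. Differentiating at zero gives

$$A_av=-A_{a'(0)}y.$$

The vector $x=D_by$ is real, and (5) gives $x^{\top}A_{a'(0)}y=0$. Hence $x^{\top}A_av=0$ for every $v$, so $A_ax=0$. Therefore $A_{ab}y=\operatorname{Im}(D_ax)=0$, proving the claim.

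Since $\mathcal K(y)$ is an algebra containing the constants, it is spanned by the indicators of the blocks of a partition. Each block $S$ has $A_{1_S}y=0$ and hence $A_{1_S}=0$. So each block is a union of components. ∎

## B Proof of theorem 2

### B.1 A filter identity

By (2),

$$H(z)\bar H(1/z)+H(-z)\bar H(-1/z)=1,\qquad K(z)H(-z)-K(-z)H(z)=-z^{2N-1}. \tag{6}$$

Since $H(0)\ne0$, the first identity shows that $H(z)$ and $H(-z)$ are coprime. Define polynomials $\Gamma$ and $B$, of degree at most $2N-2$, by

$$z\Gamma(z^2)=H(z)\bar H(-z)-H(-z)\bar H(z),\qquad zB(z^2)=K(z)\bar H(-z)-K(-z)\bar H(z).$$

Then $(1-w)^N$ divides $\Gamma(w)$, and $B(1)=-1$. Moreover $\Gamma\ne0$. Otherwise coprimality would make $H$ divide $\bar H$, and $H(1)=1$ would force $H=\bar H$.

One step of the DWT writes any $x\in\mathbb C^n$ as

$$x(z)=\sqrt2\{c_1(z^2)H(z)+d_1(z^2)K(z)\},\qquad\|x\|^2=\|c_1\|^2+\|d_1\|^2,$$

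where $d_j(w)=\sum_kd_{j,k}(x)w^k$. Put $\tilde d(w)=\sum_k(\psi_{1,k}^{\top}x)w^k$. Decomposing $\bar x$ in the same way and conjugating gives

$$x(z)=\sqrt2\{\tilde c(z^2)\bar H(z)+\tilde d(z^2)\bar K(z)\}$$

for some $\tilde c$. Equate the two expressions, multiply by $\bar H(-z)$ and take odd parts. The term in $\tilde c$ disappears, and the conjugate of (6) yields

$$\Gamma(w)c_1(w)+B(w)d_1(w)+w^{N-1}\tilde d(w)=0\pmod{w^{n/2}-1}. \tag{7}$$

Call an $(n/2)$th root of unity *exceptional* if it lies within $1/n$ of a zero of $\Gamma$, and *ordinary* otherwise. Distinct roots are at least $8/n$ apart, so at most $2N-2$ are exceptional. At an ordinary root,

$$|\Gamma(w)|\ge c_0n^{-(2N-2)}, \tag{8}$$

where $c_0>0$ depends only on the wavelet. We also take $c_0$ to be no larger than the modulus of any non-zero coefficient of $\Gamma K$.

### B.2 Connectivity

Call an edge *strong* if one end is at level 1 and $|G_{II'}|\ge c_0n^{-5N}$.

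**Lemma 1** *If $n\ge8N$, the strong edges connect $\Lambda$.*

*Proof:* Apply (7) to $x=\psi_{2,l}$, for which $d_1=0$ and $c_1=\sqrt2w^{2l}K(w)$. This gives

$$\sum_kG_{(1,k),(2,l)}w^k=-\sqrt2\,w^{2l+1-N}\Gamma(w)K(w). \tag{9}$$

The non-zero polynomial $\Gamma K$ has degree at most $4N-3<n/2$, and has a zero of order at least $2N$ at $w=1$. By the Vandermonde determinant it has at least $2N+1$ non-zero coefficients.

Only $2N-1$ exponents of each parity are available. So both parities occur, and some parity occurs at least $N+1$ times, which forces two exponents to differ by exactly 2. The second fact gives $(2,l)$ and $(2,l+1)$ a common neighbour at level 1. The first gives every index at level 1 a neighbour at level 2. All these edges are strong, so strong edges connect levels 1 and 2.

Now take $x=\psi_{j,k}$ with $j\ge2$, and put $h=2^{j-2}\le n/4$. At least $n/4>2N-2$ of the $(n/2)$th roots of unity have $w^h\ne1$, so one of these is ordinary. At that root, (2) and (3) give

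$$|c_1(w)|\ge\Big(\frac{|1-w^h|}{2}\Big)^N\Big(\frac{|1-w^h|}{h|1-w|}\Big)^N\ge n^{-3N}.$$

Since $d_1=0$, (7) and (8) give $|\tilde d(w)|\ge c_0n^{2-5N}$. Some coefficient of $\tilde d$ therefore has modulus at least $c_0n^{-5N}$. This is a strong edge from $(j,k)$ to level 1. ∎

The constant vector is real and orthogonal to the wavelets, so it is isolated. Theorem 1 now gives the one-dimensional assertions.

### B.3 Images

The wavelets at level $j$ have the forms $\psi_j\otimes\psi_j$, $\psi_j\otimes\phi_j$ and $\phi_j\otimes\psi_j$. The entries of $G$ factorise over the two coordinates. Using (9) in each coordinate connects all the vectors $\psi_1\otimes\psi_1$ and $\psi_2\otimes\psi_2$.

By (7), $\tilde d\ne0$ when $x=\phi_{1,l}$, because $\Gamma\ne0$, and when $x=\psi_{1,l}$, because $B(1)\ne0$. So each remaining wavelet at level 1 is adjacent to some $\psi_1\otimes\psi_1$.

Finally, a wavelet at level $j\ge2$ has a factor $\psi_{j,k}$, whose bilinear product with some $\psi_{1,l}$ is non-zero. Its other factor has non-zero product with some member of the basis $\{\phi_{1,l},\psi_{1,l}\}$. So it too is adjacent to level 1. ∎

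## C Proof of theorem 3

We show that if recovery were badly conditioned, there would be an array $b$ whose low powers are all approximately in $\mathcal K(y)$. Local relations then force $b$ to cluster around boundedly many values, and lemma 1 forces these values to coincide.

Rescale so that $\sigma=1$, and replace $y$ by $y^\circ$. In an orthonormal basis of $V$, the coordinates of $y$ are independent normal variables of unit variance. Arrays are now indexed by $\Lambda$, and $A_a=0$ for constant $a$. Positive constants $C$ and $c$ depend only on the wavelet and may change from line to line. Constant factors are absorbed into powers of $L$.

### C.1 Local relations between the two finest levels

Let $x$ be real, so that $\tilde d=\bar d_1$ in (7). The second step of the DWT is $c_1(w)=\sqrt2\{c_2(w^2)H(w)+d_2(w^2)K(w)\}$. By (6),

$$c_1(w)H(-w)-c_1(-w)H(w)=-\sqrt2\,w^{2N-1}d_2(w^2).$$

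Multiply by $\Gamma(w)\Gamma(-w)$ and eliminate $c_1$ using (7). It follows that all the odd coefficients of

$$w^{2N-1}\Gamma(w)\Gamma(-w)d_2(w^2)-\sqrt2\,\Gamma(-w)H(-w)\{B(w)d_1(w)+w^{N-1}\bar d_1(w)\}$$

vanish. Write the coefficient of $w^{2t+1}$ as $F_t\{d(x)\}$, where $d(x)$ is the array of wavelet coefficients and

$$F_t(\xi)=\sum_k\lambda_k\xi_{2,t-k}+\sum_l(\mu_l\xi_{1,2t-l}+\nu_l\bar\xi_{1,2t-l}).$$

Thus $F_t$ is real-linear, and $F_t\{d(x)\}=0$ for every real $x$.

The finite sequences $\lambda,\mu,\nu$ do not depend on $n$. The sequence $\lambda$ is non-zero and is supported in $N-1\le k\le3N-3$. Let $U_t$ be the set of indices that occur in $F_t$ with a non-zero coefficient. Counting degrees shows that their wavelets are supported in $[4t-12N+12,\,4t+2N+1]$. This interval has fewer than $n$ points, so periodisation causes no overlaps.

Call $T\subset U_t$ *closed* if $F_t\{1_Td(x)\}=0$ for every real $x$.

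**Lemma 2** *Every non-empty closed set contains at least two indices at level 2. Every index at level 1 belongs to some $U_t$.*

*Proof:* Suppose that a non-empty closed set has no index at level 2. Then a non-trivial combination of its vectors $\bar\psi_{1,l}$ and $\psi_{1,l}$ vanishes. So $p(z^2)\bar K(z)+q(z^2)K(z)=0$ for non-zero Laurent polynomials $p$ and $q$. This makes $K/\bar K$, and hence $H/\bar H$, an even function, contradicting $\Gamma\ne0$.

Next consider $v=\sum_k\psi_{2,k}$. Among the $n$th roots of unity, $v(z)$ is non-zero only at $\pm i$, and $|v(i)|=|v(-i)|$ by (2). So $\omega v$ is real for some $\omega$ with $|\omega|=1$. Its coefficients equal $\omega$ at level 2 and zero elsewhere. If $(2,t-k)$ is the only index of $T$ at level 2, then $F_t\{1_Td(\omega v)\}=\omega\lambda_k\ne0$, so $T$ is not closed.

For the second assertion it suffices that $\nu$ has non-zero entries of both parities. Otherwise $\Gamma(w)H(w)=\pm\Gamma(-w)H(-w)$. Then $H(-w)$, of degree $2N-1$, divides $\Gamma(w)$, which is impossible. ∎

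### C.2 An event of high probability

For $v\in V$ define linear maps $M(v)$ and $\tilde M(v)$ from $V$ to $\mathbb R^\Lambda$ by

$$\{M(v)x\}_I=\operatorname{Im}\{\overline{d_I(v)}\,d_I(x)\},\qquad\tilde M(v)x=M(v)x+(v^{\top}x)1_\Lambda.$$

Both are linear in $v$. The two terms of $\tilde M(v)x$ are orthogonal, because the entries of $M(v)x$ sum to $\operatorname{Im}(v^{\top}x)=0$. By theorems 1 and 2, $R=\tilde M(y)^{-1}$ exists almost surely.

**Lemma 3** *For a suitable $C_1$, the following all hold with probability at least $1-1/L$.*

*(a) $\|y\|\le L^2$, and $|d_I(y)|\ge L^{-3}$ for all $I$.*

*(b) $\|R\tilde M(v)R\|\le L^9\|R\|\,\|v\|$ for all $v\in V$.*

*(c) $|F_t\{1_Td(y)\}|\ge L^{-C_1}$ for every $t$ and every $T\subset U_t$ that is not closed.*

*(d) $\|A_{1_S}y\|\ge L^{-C_1}$ for every non-empty proper subset $S$ of $\Lambda$.*

*Proof:* If $f\in\mathbb C^n$ is non-zero with zero sum, then its real or imaginary part has norm at least $\|f\|/\sqrt2$. Bounding the normal density gives

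$$P(|f^{\top}y|\le\delta)\le2\delta/\|f\|. \tag{10}$$

By (10) and Markov's inequality, (a) fails with probability at most $3L^{-2}$.

For (b) we use the principle that a polynomial in Gaussian variables is rarely much smaller than its derivative; see Kane (2017). Let $p\ne0$ be a polynomial of degree at most $n$ in the coordinates of $y$. Fix all the coordinates but the $i$th. If $|\partial_ip/p|>L^7$, then that coordinate is within $nL^{-7}$ of one of at most $n$ roots. This has probability at most $n^2L^{-7}$.

Apply this, for every $i$, to the determinant of $\tilde M(y)$ and to each cofactor that is not identically zero. Except with probability at most $n^5L^{-7}\le L^{-2}$, every entry of $R$ satisfies $|\partial_iR_{kl}|\le2L^7|R_{kl}|$. Comparing Frobenius and operator norms, the derivative of $R$ in direction $v$ has norm at most $2nL^7\|R\|\,\|v\|$. This derivative is $-R\tilde M(v)R$, so (b) follows.

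In (c) there are $O(n)$ linear forms. Their coefficient vectors are shifts of finitely many non-zero sequences that do not depend on $n$. By (10), (c) fails with probability at most $L^{-2}$ if $C_1$ is large.

For (d), lemma 1 provides a strong edge between $S$ and its complement. Since $A_{1_{\Lambda\setminus S}}=-A_{1_S}$, we may assume that its end $I$ at level 1 lies in $S$. Then

$$2i\,d_I(A_{1_S}y)=\bar\psi_I^{\top}(D_{1_S}-\bar D_{1_S})y=\bar\psi_I^{\top}\bar D_{1_{\Lambda\setminus S}}y=\overline{\sum_{I'\notin S}G_{II'}d_{I'}(y)}.$$

The last sum is a linear form in $y$ of norm at least $c_0n^{-5N}$. The support of $\psi_I$ meets at most $2N$ wavelets at each level. So, as $I$ and $S$ vary, at most $n2^{2NJ}=n^{2N+1}$ distinct forms arise. By (10), (d) also fails with probability at most $L^{-2}$ if $C_1$ is large.

The total probability of failure is at most $6L^{-2}\le1/L$. ∎

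From now on fix $y$ in this event.

### C.3 Approximate closure under multiplication

Let

$$s=\min\{\|M(y)x\|:x\in V,\ \|x\|=1,\ x\perp y\},$$

and let $x$ attain the minimum. Since $M(y)y=0$ and $s\le\|y\|$, we have $\|R\|=1/s$. Also $\|M(y)u\|\le\|y\|\rho(u)$ for all $u\in V$. To prove (4) it therefore suffices to show that $s\ge L^{-C}$.

We may assume that $s\le1$. Call a quantity *small* if its size is at most $L^Cs^c$, with constants that are uniform over the indices involved. Our aim is to show that the number 1 is small.

Let $a$ be a real array with zero sum. By (5), $a^{\top}\tilde M(v)x=v^{\top}A_ax$ and $\tilde M(y)^{\top}a=-A_ay$. Hence lemma 3(b) gives

$$|v^{\top}A_ax|=\big|\{\tilde M(y)^{\top}a\}^{\top}R\tilde M(v)R\,\{\tilde M(y)x\}\big|\le\|A_ay\|\cdot L^9s^{-1}\|v\|\cdot s.$$

Adding a constant to $a$ does not change $A_a$. Therefore

$$\|A_ax\|\le L^9\|A_ay\|\qquad\text{for every real array }a. \tag{11}$$

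Put $b_I=\operatorname{Re}\{d_I(x)/d_I(y)\}$ and $r=x-D_by$. Then $|d_I(r)|=|\{M(y)x\}_I|/|d_I(y)|$, so lemma 3(a) gives

$$|b_I|\le L^3,\qquad\|r\|\le L^3s. \tag{12}$$

Since $A_{ab}y=A_ax-\operatorname{Im}(D_ar)$, taking $a=b^k$ in (11) gives

$$\|A_{b^{k+1}}y\|\le L^9\|A_{b^k}y\|+L^{3k+3}s.$$

Starting from $A_{b^0}=0$, induction yields

$$\|A_{b^k}y\|\le L^{10k}s,\qquad k=0,1,2,\ldots. \tag{13}$$

We shall use (13) only for bounded $k$, together with the following lemma.

**Lemma 4** *Suppose that at most $k$ points of $[-L^3,L^3]$ are split into two sets at distance at least $\gamma$, where $0<\gamma\le2L^3$. Some real polynomial of degree less than $k$ equals 1 on the first set and 0 on the second, and has coefficients bounded by $L^{C(k)}\gamma^{-k}$.*

*Proof:* List the distinct points in increasing order. A divided difference of order $l\ge1$ on consecutive points vanishes if they all lie in one set. Otherwise its denominator is at least $\gamma$. By induction its modulus is at most $(2/\gamma)^l$. Now use Newton's interpolation formula. ∎

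### C.4 The values of $b$ at the finest level

Fix $I\in U_t$, and let $Y$ be the set of level-2 indices in $U_t\setminus\{I\}$. By lemma 2, every closed set containing $I$ meets $Y$. In particular $Y$ is non-empty, since $U_t$ is closed. We claim that

$$\Delta=\min_{I'\in Y}|b_I-b_{I'}|$$

is small.

Suppose that $\Delta>0$, and put $k_0=|U_t|$ and $\gamma=\Delta/k_0$. The numbers $|b_{I'}-b_I|$, for $I'\in U_t$, leave a gap of length at least $\gamma$ inside $[0,\Delta]$. Let $T$ consist of the indices below the gap. It contains $I$ and misses $Y$, so it is not closed. Lemma 4 gives a polynomial $p$ with $p(b)=1_T$ on $U_t$. Since $F_t$ annihilates the coefficients of the real part of $D_{p(b)}y$, lemma 3(c) and (13) give

$$L^{-C_1}\le|F_t\{1_Td(y)\}|=|F_t\{d(iA_{p(b)}y)\}|\le L^C\gamma^{-k_0}s.$$

This proves the claim.

Each index $(2,k)$ is the last level-2 index of some $U_t$. So $b_{2,k}-b_{2,k-l}$ is small for some $l$ with $1\le l\le2N-2$. Repeating this at most $n\le L$ times shows that every value of $b$ at level 2 is within a small distance of one of $b_{2,0},\ldots,b_{2,2N-3}$. By the claim and lemma 2, the same is true at level 1. Thus, with

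$$q_0(u)=\prod_{k=0}^{2N-3}(u-b_{2,k}),$$

the number $q_0(b_I)$ is small for every $I$ at level 1.

### C.5 The values of $b$ at all levels

Consider the $2N-1$ complex vectors

$$x_l=D_{b^lq_0(b)}y,\qquad l=0,\ldots,2N-2.$$

Their level-1 coefficients are small by section C.4, and their imaginary parts are small by (13). So for each $x_l$ both $d_1$ and $\tilde d$ are small. By (7) and (8), its polynomial $c_1$ is small at every ordinary root.

There are at most $2N-2$ exceptional roots. Choose a unit vector $\eta\in\mathbb C^{2N-1}$ such that the polynomial $c_1$ of $\sum_l\eta_lx_l$ vanishes at all of them. By Parseval's identity, $\sum_l\eta_lx_l$ is small. Its coefficients are $q(b_I)d_I(y)$, where

$$q(u)=q_0(u)\sum_l\eta_lu^l.$$

Hence $\max_{I\in\Lambda}|q(b_I)|$ is small, by lemma 3(a).

The degree of $q$ is at most $m=4N-4$. For polynomials of bounded degree, the coefficient norm of a product is at least a constant times the product of the norms, by compactness. Since $q_0$ is monic and $\|\eta\|=1$, we have $\|q\|\ge c$. If $m+1$ values of $b$ were pairwise at least $\epsilon$ apart, Lagrange interpolation would give

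$$c\le L^C\epsilon^{-m}\max_I|q(b_I)|.$$

We can therefore choose a small $\epsilon>0$ for which no such values exist. Let $Z$ be a maximal $\epsilon$-separated set of values of $b$. Then $|Z|\le m$, and every $b_I$ is within $\epsilon$ of $Z$.

### C.6 Completion of the proof

Suppose that $|Z|\ge2$, and let $\gamma$ be the largest gap between consecutive points of $Z$. Assign each $b_I$ to a nearest point of $Z$, and let $S$ be the set of indices assigned above the gap. This is a non-empty proper subset of $\Lambda$.

Lemma 4 gives a polynomial $p$ that equals 1 at the points of $Z$ above the gap and 0 at those below. By the mean value theorem, $|p(b_I)-1_S(I)|\le L^C\gamma^{-m}\epsilon$ for all $I$. So lemma 3(d) and (13) give

$$L^{-C_1}\le\|A_{1_S}y\|\le\|A_{p(b)}y\|+L^C\gamma^{-m}\epsilon\|y\|\le L^C\gamma^{-m}(s+\epsilon).$$

Hence $\gamma$ is small.

Whatever the size of $Z$, it follows that $\max_I|b_I-b_*|$ is small for any $b_*\in Z$. Since $x$ is a unit vector orthogonal to $y$,

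$$1\le\|x-b_*y\|\le\|r\|+\|y\|\max_I|b_I-b_*|.$$

By (12) the right side is at most $L^Cs^c$. Thus $s\ge L^{-C/c}$, and (4) follows. ∎

## D Proof of proposition 1

The formula $f(y)=(|d_I(y)|^2/\|y\|^2)_{I\in\Lambda}$ defines a real analytic map from the projective space of $V$ to the affine space of real arrays with sum 1. Both are connected manifolds of dimension $n-2$. The derivative of $f$ attains its largest rank on an open set of full measure.

If this rank is less than $n-2$, then the fibre through almost every point contains a curve, by the constant rank theorem.

Otherwise $f$ is a local diffeomorphism almost everywhere. By Sard's theorem, almost every point is then mapped to a regular value. The domain is compact and has no boundary, so the number of preimages has the same parity at all regular values (Milnor, 1965, section 4). This number is even, because $f$ is not onto.

In either case almost every line shares its image with another line. Take $x$ on that other line with $\|x\|=\|y\|$. ∎
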